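# Which Reformulations Make Proximal Perturbations Robust? A Characterization of Mirror Descent in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal perturbation strategy of Billups acts on a reformulation $H(x)=0$ of a complementarity problem, and its convergence theory assumes that $H$ is pseudo-monotone at a solution. We ask when it suffices to assume this of the original function $f$.

Let $n\ge3$, and suppose that $H(x)=\Phi(x,f(x))$ in the interior of the feasible set, where $\Phi$ is locally Lipschitz and $\langle\Phi(x,y),y\rangle>0$ for $y\neq0$. We prove that exactly one of two things happens. Either $\Phi(x,y)$ is a positive multiple of $\nabla^2h(x)^{-1}y$ for a strictly convex function $h$, so that the flow of $-H$ is mirror descent. Or there is a smooth $f$, pseudo-monotone at its unique solution, for which the flow and all proximal sequences with short steps stay away from the solution, from an open set of starting points.

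The second alternative holds for the min map and for every locally Lipschitz NCP function with the usual signs, including the Fischer–Burmeister function. For the normal map, we show that the conclusions of Billups's convergence theorem do hold with the assumption placed on $f$.

## 1 Introduction

Many complementarity solvers rewrite the problem as a nonsmooth system $H(x)=0$ and then reduce $\|H\|$. They can stall at local minima of this residual. Billups & Ferris (1997) escaped such points by adding a proximal term to the function $f$ that defines the problem. Billups (1996) proposed adding the term to $H$ instead, so that one strategy could serve every reformulation.

The price of this generality is that the convergence theorem assumes $H$ to be pseudo-monotone at a solution. Billups acknowledges that one would prefer an assumption on $f$. He suggests, without proof, that many reformulations inherit the property from $f$. Example 2.2 shows that none of his three reformulations does, even when $f$ is linear and strongly monotone. This leaves the real question open: for which reformulations does the strategy succeed whenever $f$ is pseudo-monotone at a solution?

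When its parameters are large, the strategy follows the flow $\dot x=-H(x)$. In the interior of the feasible set, the standard reformulations all give flows of the form

$$\dot x=-\Phi(x,f(x)).\tag{1}$$

Our main result, stated in Section 3, classifies these flows for $n\ge3$. We assume only that $\Phi$ is locally Lipschitz and that $\Phi(x,y)$ makes an acute angle with $y$. Then the flows that can never be trapped away from the solution are exactly the mirror descent flows of Nemirovsky & Yudin (1983), up to a change of speed. This excludes the min map and the Fischer–Burmeister function. It also applies outside complementarity, for example to coordinatewise clipping and to evolutionary game dynamics. The proof occupies Sections 4 and 5.

One direction of the classification is known. Mirror descent has a Bregman distance as a Lyapunov function, and its convergence under strict pseudo-monotonicity at a solution is studied by Mertikopoulos & Sandholm (2018) and Mertikopoulos & Zhou (2019). The closest converse we know is due to Alvarez, Bolte & Brahic (2004). They show that a smooth Riemannian metric is a Hessian if and only if every field $x\mapsto x-a$ is a gradient in that metric. There the dynamics are assumed to be linear and symmetric in $f$, and the gradient of the Lyapunov function is prescribed. Here linearity, symmetry and the existence of a Lyapunov function are all deduced from the absence of traps.

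Hofbauer & Sandholm (2011) proved a different impossibility theorem, on the survival of dominated strategies, under axioms close to those of our Corollary 3.3. Recent analyses of proximal methods without monotonicity place their hypotheses on the operator being iterated (Gorbunov, Taylor, Horváth & Gidel 2022; Evens, Pas, Latafat & Patrinos 2023).

Sections 6 and 7 give complementary positive results, using known Lyapunov functions. With the normal map, the strategy succeeds whenever $f$ is continuous and pseudo-monotone at a solution. With the min map, which Billups implemented, it succeeds from feasible starting points on solvable monotone problems. It can fail on strongly pseudo-monotone ones, already in the plane.

Our negative results concern the flow (1) and proximal sequences with short steps. They do not rule out a lucky long step in a hybrid solver. They also do not cover methods that use memory or several evaluations of $f$ per step, such as those of Solodov & Svaiter (1999) and Anagnostides, Farina, Sandholm & Zhang (2025).

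We close this section with notation. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Throughout, $B\subset\mathbb R^n$ is a closed convex set with nonempty interior $\Omega$. We write $\pi_B$ for the projection onto $B$, and $T_B(x)$ and $N_B(x)$ for its tangent and normal cones. Iterates carry superscripts.

## 2 Background

Given a continuous $f:\mathbb R^n\to\mathbb R^n$, we seek $a\in B$ with $-f(a)\in N_B(a)$. This is the mixed complementarity problem when $B$ is a box, and the nonlinear complementarity problem (NCP) when $B=\mathbb R^n_+$.

**Definition 2.1** *The function $f$ is* pseudo-monotone at the solution $a$ *if $\langle f(x),x-a\rangle\ge0$ for all $x\in B$.*

This is also called the Minty condition. For an equation $H(x)=0$ it is understood with $B=\mathbb R^n$.

Three reformulations are in common use.

- The *min map* is $H(x)=x-\pi_B(x-f(x))$. For the NCP it equals $\min(x,f(x))$.
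- The *normal map* (Robinson 1992) is $H(z)=f(\pi_B(z))+z-\pi_B(z)$.
- For the NCP one can set $H_i(x)=\phi(x_i,f_i(x))$, where $\phi$ is an *NCP function*. We always require $\phi(s,t)$ to have the same sign as $\min(s,t)$. With this convention the Fischer–Burmeister function (Fischer 1992) is $s+t-\sqrt{s^2+t^2}$.

A *proximal sequence* for $H$, with parameters $\lambda_k>0$, is a sequence satisfying

$$H(x^{k+1})+\lambda_k(x^{k+1}-x^k)=0.\tag{2}$$

Billups (1996, Theorem 3.3) proves the following. If $H$ is pseudo-monotone at a zero and $\{\lambda_k\}$ is bounded, then such a sequence has accumulation points and all of them are zeros. The sequence converges if $H$ is pseudo-monotone at one of them.

**Example 2.2** Let $B=\mathbb R^2_+$ and $f(x)=(x_1-4x_2,\;4x_1+x_2)$. This function is strongly monotone, and each of the three reformulations vanishes only at the origin. At $x=(1,1)$, the product $\langle H(x),x\rangle$ equals $-2$ for the min map and $4-\sqrt{10}-\sqrt{26}$ for the Fischer–Burmeister function. For the normal map, $\langle H(z),z\rangle=-2$ at $z=(1,-1)$. Thus none of them is pseudo-monotone at its zero.

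We now describe the objects to be classified.

**Definition 2.3** *A* rule *is a locally Lipschitz map $\Phi:\Omega\times(\mathbb R^n\setminus\{0\})\to\mathbb R^n$ such that*

$$\langle\Phi(x,y),y\rangle>0.\tag{3}$$

*It is a* mirror rule *if there are a positive function $\rho$ and a function $h\in C^2(\Omega)$ with positive definite Hessian such that*

$$\Phi(x,y)=\rho(x,y)\,\nabla^2h(x)^{-1}y .$$

Condition (3) says that (1) is a descent method whenever $f$ is a gradient. On $\Omega$, each reformulation above is given by a rule, provided $\phi$ is locally Lipschitz. For the normal map the rule is $\Phi(x,y)=y$.

Our counterexamples come from a very regular class.

**Definition 2.4** *A* test map *at $a\in\Omega$ is a $C^\infty$ function $f:\mathbb R^n\to\mathbb R^n$ that equals $x-a$ outside a compact subset of $\Omega\setminus\{a\}$ and satisfies $\langle f(x),x-a\rangle>0$ for all $x\ne a$.*

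A test map is globally Lipschitz, and $\langle f(x),x-a\rangle\ge c\|x-a\|^2$ for some $c>0$. The point $a$ is the only solution, and $\nabla f(a)=I$.

Finally, we need a notion of failure that survives perturbation. An *$\epsilon$-path* of a vector field $X$ is a Lipschitz path $x(t)$, $0\le t\le T$, with $\|\dot x-X(x)\|\le\epsilon$ almost everywhere.

**Definition 2.5** *Let $X$ be a continuous vector field on an open set $O$. A* trap *for $X$ in $O$ is a pair of compact sets $S\subset\operatorname{int}N$, $N\subset O$, such that $S$ has nonempty interior and, for some $\epsilon>0$, every $\epsilon$-path in $N$ that starts in $S$ lies in $\operatorname{int}N$.*

Trajectories that start in $S$ therefore never leave $N$. The same pair is a trap for every field within $\epsilon/2$ of $X$ on $N$.

## 3 The Classification Theorem

**Theorem 3.1** *Let $n\ge3$ and let $\Phi$ be a rule. Exactly one of the following holds.*

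1. *$\Phi$ is a mirror rule.*
2. *There are a point $a\in\Omega$ and a test map $f$ at $a$ such that $-\Phi(\cdot,f(\cdot))$ has a trap in $\Omega\setminus\{a\}$.*

In the second case we say that $\Phi$ *can be trapped*. The residual $\|\Phi(x,f(x))\|$ is then bounded away from zero on the trap. Traps also hold proximal sequences, including inexact ones.

**Proposition 3.2** *Let $H:\mathbb R^n\to\mathbb R^n$ be continuous and let $(S,N)$ be a trap for $-H$. There are $\epsilon_0,\delta>0$ such that every sequence with*

$$x^0\in S,\qquad \|H(x^{k+1})+\lambda_k(x^{k+1}-x^k)\|\le\epsilon_0,\qquad\|x^{k+1}-x^k\|\le\delta$$

*and $\lambda_k>0$ stays in $N$. If $H$ is globally Lipschitz, the bound on the steps can be replaced by $\lambda_k\ge\Lambda$ for a suitable constant $\Lambda$.*

**Proof** Take $\epsilon$ from Definition 2.5 and set $\epsilon_0=\epsilon/2$. Choose $\delta$ so that $\|H(x)-H(x')\|\le\epsilon/2$ whenever $x\in N$ and $\|x-x'\|\le\delta$. Join $x^k$ to $x^{k+1}$ by a segment traversed in time $1/\lambda_k$. While the resulting path is in $N$, it is an $\epsilon$-path of $-H$. Hence it cannot reach the boundary of $N$.

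Only steps that begin in $N$ matter in this argument. If $H$ has Lipschitz constant $L$, such a step satisfies $(\lambda_k-L)\|x^{k+1}-x^k\|\le\max_N\|H\|+\epsilon_0$. This proves the last claim. □

Theorem 3.1 concerns the interior of $B$. Its main consequence is that the natural requirements on a reformulation at the boundary are incompatible with the first alternative.

**Corollary 3.3** *Let $n\ge3$ and $B\ne\mathbb R^n$. Let $\Phi:B\times\mathbb R^n\to\mathbb R^n$ be continuous, and locally Lipschitz on $\Omega\times(\mathbb R^n\setminus\{0\})$. Suppose that*

*(a) $\Phi(x,y)=0$ if and only if $-y\in N_B(x)$;*

*(b) $\langle\Phi(x,y),y\rangle>0$ whenever $\Phi(x,y)\ne0$;*

*(c) $-\Phi(x,y)\in T_B(x)$.*

*Then $\Phi$ can be trapped.*

**Proof** By (a) and (b), $\Phi$ restricts to a rule. Suppose that it is a mirror rule. Then $\Phi(x,y)$ and $\Phi(x,-y)$ point in opposite directions for $x\in\Omega$ and $y\neq0$. By continuity, the same holds at boundary points whenever both vectors are nonzero.

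Let $x$ be a boundary point nearest to some interior point. Then $B$ has a unique inner unit normal $\nu$ at $x$. If $y$ is not parallel to $\nu$, both vectors $\Phi(x,\pm y)$ are nonzero by (a). By (c), both have nonpositive inner product with $\nu$. Since they are opposite, $\langle\Phi(x,y),\nu\rangle=0$.

Letting $y\to-\nu$ gives $\langle\Phi(x,-\nu),-\nu\rangle=0$. But $\Phi(x,-\nu)\ne0$ by (a), and this contradicts (b). □

Every locally Lipschitz NCP function satisfies (a)–(c), by its sign pattern. The min map satisfies them on any $B$, because $\langle\Phi(x,y),y\rangle\ge\|\Phi(x,y)\|^2$ for $x\in B$. In particular, for the min map and for the Fischer–Burmeister function there is a fixed test map on which the strategy fails, from an open set of starting points, for all sufficiently large parameters.

In population games, (a)–(c) are known as Nash stationarity, positive correlation and forward invariance. Take $B$ to be a simplex in its affine hull, with payoffs $-f$. The corollary then applies to every Lipschitz dynamic with these properties and at least four strategies. In some smooth game with a globally evolutionarily stable state, an open set of trajectories stays away from that state. This includes the Brown–von Neumann–Nash and Smith dynamics, which converge in all stable (monotone) games (Hofbauer & Sandholm 2009).

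The theorem also separates familiar unconstrained methods. Clipping $f$ in the Euclidean norm is a mirror rule. Clipping each coordinate is not, so for $n\ge3$ it can be trapped.

The restriction $n\ge3$ is necessary. In the plane, $\Phi(x,y)=(y_1^3,y_2^3)$ is a rule but not a mirror rule. Since $s+t>0$ implies $s^3+t^3>0$, the function $(x_1-a_1)^4+(x_2-a_2)^4$ strictly decreases along (1) for every test map at $a$. So this rule cannot be trapped.

## 4 The Construction of Traps

This section shows how to turn a periodic orbit into a trap.

**Lemma 4.1** *Let $X$ be locally Lipschitz on an open set $O$, and let $S\subset O$ be compact and nonempty. Suppose that every trajectory starting in $S$ reaches $\operatorname{int}S$ at a positive time without leaving $O$. Then $X$ has a trap $(S,N)$ in $O$.*

**Proof** For $x\in S$, let $t_x>0$ be such a time. Gronwall's inequality gives a neighborhood $U_x$ of $x$, a number $\epsilon_x>0$ and a compact set $N_x\subset O$ with the following property. Every $\epsilon_x$-path starting in $U_x$ stays in $N_x$ up to time $t_x$, and lies in $S$ at that time if it is still defined.

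Cover $S$ by finitely many $U_x$. Let $\epsilon$ be the least of the corresponding $\epsilon_x$, and let $N\subset O$ be a compact neighborhood of the union of the corresponding $N_x$. Applying the property repeatedly shows that every $\epsilon$-path from $S$ stays in that union. □

Let $\Psi:O\times(\mathbb R^n\setminus\{0\})\to\mathbb R^n\setminus\{0\}$ be locally Lipschitz. Call $y$ *regular at $p$* if there is a linear map $R:\mathbb R^{n-1}\to\mathbb R^n$ such that

$$\xi\mapsto\Psi(p,y+R\xi)/\|\Psi(p,y+R\xi)\|$$

has a derivative of rank $n-1$ at $\xi=0$.

**Lemma 4.2** *Let $F:O\to\mathbb R^n\setminus\{0\}$ be locally Lipschitz. Suppose that $X=-\Psi(\cdot,F(\cdot))$ has a periodic orbit $\Gamma\subset O$, and that $F(p)$ is regular at some $p\in\Gamma$. Then there are locally Lipschitz maps $\tilde F$, arbitrarily close to $F$ uniformly on $O$, for which $-\Psi(\cdot,\tilde F(\cdot))$ has a trap in $O$.*

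**Proof** We insert a funnel near $p$. Use orthogonal coordinates $x=(t,w)\in\mathbb R\times\mathbb R^{n-1}$ centered at $p$, with the $t$-axis along $X(p)$. For $(x,y)$ near $(p,F(p))$, the $t$-component of $-\Psi(x,y)$ is positive. Let $G(x,y)$ be its $w$-component divided by its $t$-component, so that trajectories satisfy $dw/dt=G$.

By regularity, after a linear change of $\xi$,

$$G(p,F(p)+R\xi)=-\xi+o(\|\xi\|).$$

Fix a small $\kappa\le1/4$. Then choose $\ell>0$ so small that on the cylinder $Z=\{|t|\le\ell,\ \|w\|\le\ell\}$,

$$\|G(x,F(x)+R\xi)+\xi\|\le\kappa/4\qquad\text{for }\|\xi\|\le\kappa .$$

We also require $\Gamma\cap Z$ to be a single arc $w=\gamma(t)$. Taking $\xi=0$ shows that $\|\gamma'\|\le\kappa/4$.

Put $e=w-\gamma(t)$. For $0<r\le\ell/5$, let $\chi$ be a Lipschitz cutoff with values in $[0,1]$ that vanishes outside $Z$ and equals one on $\{|t|\le\ell-r,\ \|w\|\le\ell/2\}$. Define

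$$\xi(x)=\kappa\,\chi(x)\,\frac{e}{\max(\|e\|,r)},\qquad\tilde F=F+R\xi .$$

Then $\|\tilde F-F\|\le\kappa\|R\|$, which can be made as small as we wish.

Along the modified trajectories in $Z$ we have $\|de/dt+\xi\|\le\kappa/2$. Thus $\|e\|$ changes at rate at most $3\kappa/2$. It decreases at rate at least $\kappa/2$ where $\chi=1$ and $\|e\|\ge r$.

Consider a trajectory that enters at $t=-\ell$ with $\|e\|\le\kappa\ell/2$. At $t=-\ell+r$ it has $\|e\|\le\kappa\ell/2+3\kappa r/2\le\kappa(\ell-r)$. Hence $\|e\|\le r$ at $t=\ell-r$, and it leaves at $t=\ell$ with $\|e\|\le2r$. These bounds keep $\|w\|<\ell/2$ throughout.

Outside $Z$ the field is unchanged. Choose a small closed ball $S$, centered on $\Gamma$ and disjoint from $Z$, whose trajectories first meet $Z$ at $t=-\ell$ with $\|e\|\le\kappa\ell/2$. This choice does not depend on $r$. For small $r$, every trajectory that leaves at $t=\ell$ with $\|e\|\le2r$ follows $\Gamma$ into $\operatorname{int}S$. Lemma 4.1 now applies. □

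**Lemma 4.3** *Let $\Phi$ be a rule and $a\in\Omega$. Suppose that $F$ is continuous, that $-\Phi(\cdot,F(\cdot))$ has a trap $(S,N)$ with $N\subset\Omega$, and that $\langle F(x),x-a\rangle>0$ on $N$. Then $\Phi$ can be trapped.*

**Proof** Approximate $F$ on $N$ by a polynomial map $\hat F$, closely enough to keep both the trap and the inequality. The inequality then holds on a neighborhood $U\subset\Omega\setminus\{a\}$ of $N$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in $U$ and equal to one on $N$. Then $f=\chi\hat F+(1-\chi)(x-a)$ is a test map with the same trap. □

## 5 The Proof of the Classification

In the next four lemmas, $n\ge3$ and $\Phi$ is a rule that cannot be trapped. The first two show that the direction of $\Phi(x,y)$ is given by a linear function of $y$. The last two determine how that function depends on $x$.

Fix $x_0\in\Omega$ and write

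$$P(y)=\Phi(x_0,y),\qquad\psi(y)=P(y)/\|P(y)\|.$$

By (3), there is $c_0>0$ with $\langle\psi(y),y\rangle\ge c_0$ on the unit sphere. The restriction of $\psi$ to the sphere is therefore homotopic to the identity, and so it is onto. For unit vectors $u$ and $y$ we also have

$$\|\psi(y)-u\|\le c_0/2\quad\Longrightarrow\quad\langle y,u\rangle\ge c_0/2.\tag{4}$$

The next proof closes a curve whose tangent directions surround the origin, a device familiar from convex integration (Gromov 1986). Here the curve must also be embedded, since $f$ has only one value at each point.

**Lemma 5.1** *For every unit vector $u$, the vectors $P(y)$ with $\langle y,u\rangle>0$ lie in a closed half-space whose boundary contains the origin.*

**Proof** Suppose not. Then there are $y_1,\dots,y_m$ with $\langle y_j,u\rangle>0$ such that the nonnegative combinations of the $P(y_j)$ fill $\mathbb R^n$. Let $Y$ be the convex hull of these points and of the cap $\{\|y\|=1,\ \langle y,u\rangle\ge c_0/2\}$. It is a compact subset of $\{\langle y,u\rangle>0\}$. By (3), the compact set $\psi(Y)$ does not contain $-u$.

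*Choice of a direction.* By Rademacher's theorem and the area formula (Evans & Gariepy 1992), almost every unit vector is a regular value of $\psi$ on the sphere. This means that the derivative exists and is invertible at each preimage. Choose a regular value $w$ such that

- $\|w-u\|\le c_0/2$ and $-w\notin\psi(Y)$;
- $w$ lies in no proper subspace spanned by some of the $P(y_j)$.

Let $y_0$ be a unit vector with $\psi(y_0)=w$. By (4), $y_0\in Y$. The sphere is within $O(\|\xi\|^2)$ of the point $y_0+\xi$ of its tangent plane, and $\psi$ is locally Lipschitz. So $y_0$ is regular for $P$ in the sense of Section 4.

*A simple polygon.* By Carathéodory's theorem, $-w$ is a positive combination of linearly independent vectors $P(y_j)$. By the choice of $w$, exactly $n$ of them occur. After renumbering,

$$-w=v_1+\dots+v_n,$$

where $v_j$ is a positive multiple of $P(y_j)$ and the $v_j$ form a basis. Consider the closed polygon with successive edges

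$$w/n,\ v_1,\ w/n,\ v_2,\ \dots,\ w/n,\ v_n.$$

Project it along $w$. Up to a factor, the only linear relation among the projected $v_j$ is that their sum is zero. They therefore form a cycle through all vertices of a nondegenerate $(n-1)$-simplex. This cycle is simple because $n\ge3$. The edges $w/n$ project to its $n$ distinct vertices. Hence the original polygon is simple.

*Rounding the corners.* For each $j\in\{1,\dots,n\}$, let $y(s)$ equal $y_0$ for $s\le0$, equal $y_j$ for $s\ge1$, and be affine in between. The unit vector $q(s)=\psi(y(s))$ has some Lipschitz constant $L$ and never equals $-w$. For $K>0$ put

$$c(s)=\int_{-\infty}^sKe^{K\sigma}q(\sigma)\,d\sigma,\qquad\text{so that}\qquad\|e^{-Ks}c(s)-q(s)\|\le L/K.$$

For large $K$ we have $\langle c,c'\rangle>0$, so $\|c\|$ is strictly increasing. Also $c$ avoids the ray $-\mathbb R_+w$, and $c(s)=e^{Ks}w$ for $s\le0$.

The ray followed by $c$ is thus an embedded $C^1$ curve $C_j$. It is straight outside a bounded set, arrives in direction $w$, and leaves in direction $v_j$. Its unit tangent is $\psi(y)$, where $y\in Y$ is a Lipschitz function of arclength. The curve $-C_j$, traversed backwards, has the same properties, but arrives in direction $v_j$ and leaves in direction $w$.

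Replace each corner of the polygon by a translate of the bent part of the appropriate curve $\pm\delta C_j$. The result fails to close by $O(\delta)$. Since the $v_j$ form a basis, we can close it by changing their lengths by $O(\delta)$.

For small $\delta$, the closed curve $\Gamma$ so obtained is embedded. Indeed, in a fixed small ball about each old vertex it is part of a translate of $\pm\delta C_j$. Elsewhere it consists of segments close to disjoint segments.

*The trap.* Along $\Gamma$ the unit tangent is $\psi(F)$, where $F:\Gamma\to Y$ is Lipschitz in arclength. Since $\Gamma$ is a compact embedded $C^1$ curve, $F$ is also Lipschitz in the Euclidean distance. Extend $F$ to a Lipschitz map on $\mathbb R^n$ and compose it with the projection onto $Y$.

Then $\Gamma$ is a periodic orbit of $-P(F(\cdot))$, and $F=y_0$ on the edges parallel to $w$. Lemma 4.2 gives a map $\tilde F$, with values in a compact subset of $\{\langle y,u\rangle>0\}$, such that $-P(\tilde F(\cdot))$ has a trap $(S,N)$.

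For small $r>0$, this pair is also a trap for $\xi\mapsto-\Phi(x_0+r\xi,\tilde F(\xi))$. Put $F_r(x)=\tilde F((x-x_0)/r)$. Rescaling space and time shows that $(x_0+rS,\;x_0+rN)$ is a trap for $-\Phi(\cdot,F_r(\cdot))$.

Finally, fix $t>0$ with $a=x_0-tu\in\Omega$. For small $r$ we have $\langle F_r(x),x-a\rangle>0$ on $x_0+rN$. By Lemma 4.3, $\Phi$ can be trapped, a contradiction. □

We next use the fundamental theorem of projective geometry (Berger 1987). It states that a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible linear map.

**Lemma 5.2** *There are a locally Lipschitz matrix function $A$ on $\Omega$ and a positive function $\rho$ such that $\Phi(x,y)=\rho(x,y)A(x)y$. Moreover, $\langle A(x)y,y\rangle>0$ for $y\ne0$.*

**Proof** By Lemma 5.1 and continuity, for each unit $u$ there is a unit vector $l(u)$ such that

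$$\langle y,u\rangle\ge0,\ y\neq0\quad\Longrightarrow\quad\langle P(y),l(u)\rangle\ge0.$$

Since $\psi$ is onto, the half-spaces defined by $l(u)$ and $l(-u)$ cover $\mathbb R^n$. Hence $l(-u)=-l(u)$, and so $y\perp u$ implies $P(y)\perp l(u)$. By (4), $\langle w,l(u)\rangle\ge0$ for all unit $w$ near $u$. Therefore $\langle u,l(u)\rangle>0$.

For a subspace $E$, let $E'$ be the span of $P(E\setminus\{0\})$. By (3), no nonzero vector of $E$ is orthogonal to $E'$, so $\dim E'\ge\dim E$. In the same way, the vectors $l(u)$ with $u\in E^\perp$ span a space of dimension at least $n-\dim E$. That space is orthogonal to $E'$. Thus $\dim E'=\dim E$.

It follows that $P$ induces a continuous map $T$ of the projective space $\mathbb{RP}^{n-1}$ onto itself. The image of each line $L$ spans a line $L'$, and the image of each plane spans a plane.

We claim that $T$ is injective. Suppose that $T(p)=T(q)$ with $p\ne q$, and fix a plane containing $p$ and $q$. Let $L\ne pq$ be a line of this plane through $p$. Choose $y\in L$ with $T(y)\ne T(p)$. For $\tilde y$ near $y$ on the line $qy$, both $(p\tilde y)'$ and $(qy)'$ contain the distinct points $T(p)$ and $T(\tilde y)$. So these two lines coincide.

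The lines $p\tilde y$ fill a neighborhood of $L$ in the pencil through $p$. Hence $L\mapsto L'$ is locally constant on the pencil with $pq$ removed. That set is connected, so the map is constant. By continuity, $T$ sends the whole plane into one line, which is impossible. This proves the claim.

A continuous injection of a circle into a circle is onto, so $T$ maps lines onto lines. Therefore $P(y)=\rho(y)Ay$, with $A$ invertible and $\rho$ continuous and nonzero. Since $\mathbb R^n\setminus\{0\}$ is connected, we may take $\rho>0$. Then (3) gives $\langle Ay,y\rangle>0$.

This holds at every $x_0\in\Omega$. Let $e_1,\dots,e_n$ be the standard basis and $\mathbf 1$ their sum. Normalize $A(x)$ by $A(x)\mathbf 1=\Phi(x,\mathbf 1)$. Its columns are then $c_i\Phi(x,e_i)$, where the $c_i$ solve the nonsingular system $\sum_ic_i\Phi(x,e_i)=\Phi(x,\mathbf 1)$. By Cramer's rule, $A$ is locally Lipschitz. □

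Put $g=A^{-1}$ and define the locally Lipschitz one-forms

$$\alpha_i=\sum_jg_{ij}\,dx_j,\qquad\omega_a=\sum_i(x_i-a_i)\,\alpha_i\quad(a\in\Omega).$$

The next lemma uses the principle that a nonintegrable one-form is strictly negative along some closed curve. This goes back to thermodynamics (Carathéodory 1909) and to Ville's cycles in demand theory (Hurwicz & Richter 1979). We give the short argument, since our forms are only Lipschitz.

**Lemma 5.3** *At every point where $g$ is differentiable, $\omega_a\wedge d\omega_a=0$ for all $a\in\Omega$.*

**Proof** Suppose that $\omega_a\wedge d\omega_a\neq0$ at such a point $x_0$. Write $\omega_a(v)=\langle b(x),v\rangle$, and let $M$ be the derivative of $b$ at $x_0$. Then $b(x_0)\ne0$, and $d\omega_a$ does not vanish on the hyperplane $b(x_0)^\perp$. Choose $v_1,v_2$ in that hyperplane with

$$\langle Mv_1,v_2\rangle-\langle Mv_2,v_1\rangle=-2,$$

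and choose $v_3$ with $\langle b(x_0),v_3\rangle=1$.

For $c(t)=v_1\cos t+v_2\sin t$, the mean of $\langle Mc,c'\rangle$ over a period is $-1$. So there is a smooth periodic function $\zeta$ with $\zeta'+\langle Mc,c'\rangle=-1$. The curve

$$\gamma(t)=x_0+\delta\,c(t)+\delta^2\zeta(t)\,v_3$$

is smooth, closed and embedded. Uniformly in $t$, it satisfies $\omega_a(\gamma')=-\delta^2+o(\delta^2)$. Fix $\delta$ so small that this is negative and the curve lies in $\Omega$.

Define $F=-g(\gamma)\gamma'$ on the curve and extend it to a Lipschitz map. Along the curve, $-\Phi(\gamma,F)$ is a positive multiple of $\gamma'$, so the curve is a periodic orbit. Also $\langle F,\gamma-a\rangle=-\omega_a(\gamma')>0$.

Let $O\subset\Omega$ be a bounded neighborhood of the curve on which $\langle F(x),x-a\rangle$ exceeds a positive constant. By Lemma 5.2, every nonzero $y$ is regular at every point. Lemmas 4.2 and 4.3 show that $\Phi$ can be trapped, a contradiction. □

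The last step finds a common integrating factor for the $\alpha_i$. The algebra that produces the form $\tau$ below is standard for linear families of integrable forms; see, for example, Cerveau (2002).

**Lemma 5.4** *There are a locally Lipschitz function $\sigma$ and a function $h\in C^2(\Omega)$ with $g=e^\sigma\nabla^2h$.*

**Proof** Fix a point $x$ where $g$ is differentiable. Put $u=x-a$ and $\beta=\sum_idx_i\wedge\alpha_i$. Lemma 5.3 says that

$$\Big(\sum_iu_i\alpha_i\Big)\wedge\Big(\beta+\sum_ju_j\,d\alpha_j\Big)=0$$

for all $u$ in a neighborhood of zero. The parts that are linear and quadratic in $u$ must vanish separately.

The linear part gives $\alpha_i\wedge\beta=0$ for every $i$. The $\alpha_i$ form a basis and $n\ge3$, so $\beta=0$. Thus $g$ is symmetric almost everywhere, and by continuity everywhere.

In the quadratic part, taking $u=e_i$ gives $\alpha_i\wedge d\alpha_i=0$. Hence $d\alpha_i=\tau_i\wedge\alpha_i$ for some one-form $\tau_i$. Taking $u=e_i+e_j$ then gives

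$$(\tau_i-\tau_j)\wedge\alpha_i\wedge\alpha_j=0.$$

So the coefficient of $\alpha_k$ in $\tau_i$ has the same value $c_k$ for all $i\ne k$. With $\tau=\sum_kc_k\alpha_k$, we obtain

$$d\alpha_i=\tau\wedge\alpha_i\quad\text{almost everywhere},\qquad i=1,\dots,n.\tag{5}$$

Each $c_k$ is a coefficient of some $d\alpha_i$, so $\tau$ is measurable and locally bounded.

We show that $\tau$ is closed as a distribution. Let $\zeta$ be a compactly supported Lipschitz $(n-3)$-form. By (5),

$$\int\tau\wedge d(\alpha_i\wedge\zeta)=-\int\tau\wedge\alpha_i\wedge d\zeta=-\int d\alpha_i\wedge d\zeta=0.$$

The last equality follows from Stokes' theorem after mollification. The $\alpha_i$ form a locally Lipschitz basis and $n-2\ge1$. Hence every smooth compactly supported $(n-2)$-form is a finite sum of forms $\alpha_i\wedge\zeta$, and so $d\tau=0$.

Since $\Omega$ is convex, $\tau=d\sigma$ for a locally Lipschitz function $\sigma$. By (5), each $e^{-\sigma}\alpha_i$ is closed. Thus the continuous matrix $e^{-\sigma}g$ is the Jacobian of a $C^1$ map. It is symmetric, so that map is the gradient of a function $h\in C^2(\Omega)$. □

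**Proof of Theorem 3.1** Suppose that $\Phi$ cannot be trapped. Lemmas 5.2 and 5.4 give $\Phi(x,y)=\rho\,e^{-\sigma}\nabla^2h(x)^{-1}y$ with $\nabla^2h$ positive definite. So $\Phi$ is a mirror rule.

Conversely, let $\Phi$ be a mirror rule and let $f$ be a test map at $a$. The Bregman distance $D(x)=h(a)-h(x)-\langle\nabla h(x),a-x\rangle$ has gradient $\nabla^2h(x)(x-a)$. Along (1),

$$\dot D=-\rho(x,f(x))\,\langle f(x),x-a\rangle.$$

The right side is continuous and negative on $\Omega\setminus\{a\}$. No trajectory can therefore stay in a compact subset of this set, and there is no trap. □

## 6 The Normal Map

The normal map is not subject to Corollary 3.3, because its variable may leave $B$ while $f$ is evaluated only on $B$. We show that it has the robustness that Billups sought, including when the solution lies on the boundary. The proof covers a family of maps.

Let $h:\mathbb R^n\to\mathbb R$ be continuously differentiable and strongly convex with modulus one. Define

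$$p(z)=\operatorname*{argmax}_{x\in B}\{\langle z,x\rangle-h(x)\},\qquad H(z)=f(p(z))+z-\nabla h(p(z)).\tag{6}$$

The map $p$ is nonexpansive, and $z-\nabla h(p(z))\in N_B(p(z))$. Hence $p$ maps zeros of $H$ to solutions. The choice $h=\frac12\|\cdot\|^2$ gives the normal map. If $h$ is $C^2$, then while $x=p(z)$ is interior, the flow of $-H$ is the mirror flow $\dot x=-\nabla^2h(x)^{-1}f(x)$.

For $a\in B$ we use the Fenchel coupling of Mertikopoulos & Zhou (2019),

$$V(z)=\max_{x\in B}\{\langle z,x-a\rangle-h(x)+h(a)\}.$$

For boxes and quadratic $h$, it is a function of the Lur'e type used by Forti & Tesi (1995).

**Theorem 6.1** *Let $f$ be continuous and pseudo-monotone at a solution $a$. Let $H$ be given by (6), and let $0<\lambda_k\le\bar\lambda$.*

1. *Every proximal sequence $\{z^k\}$ is bounded and satisfies $H(z^k)\to0$. If $f$ is pseudo-monotone at $p(\bar z)$ for an accumulation point $\bar z$, then $z^k\to\bar z$.*

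2. *If $\nabla h-f$ has Lipschitz constant $L$ on $B$, then every proximal sequence satisfies*
$$\sum_{k\ge1}\|H(z^k)\|^2\le\bar\lambda^2\Big(\|H(z^0)\|+L\sqrt{2V(z^0)}\Big)^2.$$

3. *Under the same Lipschitz assumption, $\liminf_k\|H(z^k)\|=0$ for every sequence with*
$$\|H(z^{k+1})+\lambda_k(z^{k+1}-z^k)\|\le\frac{\lambda_k\eta_k}{1+\|z^k\|},\qquad\eta_k\to0.$$

**Proof** Write $x^k=p(z^k)$, $H^k=H(z^k)$ and $\Delta_k=\|x^{k+1}-x^k\|$. Put $e^k=H^{k+1}/\lambda_k+z^{k+1}-z^k$, which is zero for a proximal sequence.

Strong convexity gives $V(z)\ge\frac12\|p(z)-a\|^2$ and

$$V(z^k)\ge V(z^{k+1})+\langle z^k-z^{k+1},x^{k+1}-a\rangle+\tfrac12\Delta_k^2 .$$

The vector $H^{k+1}$ is the sum of $f(x^{k+1})$ and a normal vector at $x^{k+1}$. Hence $\langle H^{k+1},x^{k+1}-a\rangle\ge0$, and so

$$V(z^{k+1})+\tfrac12\Delta_k^2\le V(z^k)+\|e^k\|\,\|x^{k+1}-a\|.\tag{7}$$

Next put $w^k=\nabla h(x^k)-f(x^k)$, so that $z^k=H^k+w^k$. Substituting this in the definition of $e^k$ gives

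$$\|H^{k+1}\|\le\frac{\bar\lambda}{1+\bar\lambda}\Big(\|H^k\|+\|w^{k+1}-w^k\|+\|e^k\|\Big).\tag{8}$$

Suppose first that $e^k=0$ for all $k$. By (7), $\{x^k\}$ is bounded and $\sum\Delta_k^2\le2V(z^0)$. Hence $\{w^k\}$ is bounded, and $w^{k+1}-w^k\to0$ by uniform continuity. Then (8) gives $H^k\to0$, and $\{z^k\}$ is bounded.

If $f$ is pseudo-monotone at $p(\bar z)$, take $a=p(\bar z)$. Then $V(\bar z)=0$, so $V(z^k)$ decreases to zero and $x^k\to a$. Thus $z^k=H^k+w^k$ converges. This proves item 1.

For item 2, insert $\|w^{k+1}-w^k\|\le L\Delta_k$ in (8) and apply Minkowski's inequality to finite sums.

For item 3, note that $\|x^k-a\|\le C(1+\|z^k\|)$ for a constant $C$. The last term of (7) is therefore at most

$$\eta_k(C+\Delta_k)\le C\eta_k+\eta_k^2+\tfrac14\Delta_k^2.$$

Since $V\ge0$, the running averages of $\Delta_k^2$ tend to zero, and hence so do those of $\Delta_k$. Summing (8) shows that the running averages of $\|H^k\|$ tend to zero. □

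Item 1 gives all the conclusions of Theorem 3.3 of Billups (1996). Item 3 is the conclusion of his Proposition 5.1, with the same error criterion. That proposition is the only place where the termination proof for his outer algorithm uses pseudo-monotonicity. For the normal map, his termination theorem therefore holds with that hypothesis placed on $f$ and his other assumptions unchanged.

## 7 The Min Map

The min map fails on pseudo-monotone problems, but it succeeds on monotone ones, despite Example 2.2. In particular, the maps $f$ in Theorem 3.1 cannot in general be chosen monotone.

The proof combines the distance to a solution with the regularized gap function of Fukushima (1992),

$$G(x)=\max_{v\in B}\Big\{\langle f(x),x-v\rangle-\tfrac12\|x-v\|^2\Big\}.$$

This function is continuous and nonnegative on $B$, and it vanishes at solutions. Xia, Leung & Wang (2002) used a similar combination for the continuous flow.

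**Theorem 7.1** *Let $f$ be continuous and monotone on $B$, and suppose that a solution exists. Let $H$ be the min map, let $x^0\in B$, and let $0<\lambda_k\le\bar\lambda$. Then (2) defines a unique sequence, and this sequence converges to a solution.*

**Proof** Consider one step from $x\in B$ to $x^+$, with parameter $\lambda$. It says that $x^+=(\lambda x+u)/(1+\lambda)$, where $u=\pi_B(x^+-f(x^+))$. Equivalently, $u$ solves the variational inequality on $B$ for the continuous, strongly monotone map

$$u\mapsto f\Big(\frac{\lambda x+u}{1+\lambda}\Big)+\frac{\lambda}{1+\lambda}(u-x).$$

So $x^+$ exists, is unique, and lies in $B$.

Put $t=1/\lambda$, $d=H(x^+)=x^+-u$ and $\mu=\langle f(x^+)-d,d\rangle$. Then $x=x^++td$ and $G(x^+)=\mu+\frac12\|d\|^2$. Monotonicity gives $\langle f(x),d\rangle\ge\mu+\|d\|^2$. The point $v=x-(1+t/2)d$ lies between $x$ and $u$, hence in $B$. Using it in the definition of $G(x)$ gives

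$$2G(x)\ge2G(x^+)+t\mu-\tfrac14t^2\|d\|^2.$$

Let $a$ be any solution. The projection inequality gives $\langle f(x^+)-d,a-u\rangle\ge0$, and monotonicity gives $\langle f(x^+),x^+-a\rangle\ge0$. Together they imply $\langle d,x^+-a\rangle\ge-\mu$. Therefore

$$\tfrac12\|x-a\|^2\ge\tfrac12\|x^+-a\|^2-t\mu+\tfrac12t^2\|d\|^2.$$

Adding the two estimates shows that $E=2G+\frac12\|\cdot-a\|^2$ decreases by at least $\|H(x^{k+1})\|^2/(4\lambda_k^2)$ at step $k$. The sequence is therefore bounded, and its accumulation points are solutions. Take $a$ to be one of them. Then $E(x^k)$ decreases to zero, so $x^k\to a$. □

Monotonicity cannot be replaced here by pseudo-monotonicity, even in its strong form and at every point.

**Example 7.2** Let $B=\mathbb R^2_+$, $a=(1,1)$ and $u=x-a$. Let $\rho\ge1$ be a smooth function that equals $20$ at $u=(0.1,0.1)$ and equals $1$ outside the disc $D$ of radius $0.05$ about that point. For $0\le\epsilon\le0.1$, put

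$$F(x)=(u_2,-u_1)+\epsilon u,\qquad f=\rho F.$$

The map $f$ is smooth and globally Lipschitz. For $\epsilon>0$ it is strongly pseudo-monotone, because $\langle f(x),x'-x\rangle\ge0$ implies $\langle f(x'),x'-x\rangle\ge\epsilon\|x'-x\|^2$.

Consider the region $O=\{0<\|u\|<1/3\}$. Outside $D$, the min map equals $F$. Inside $D$ we have $u_1,u_2>0$ and $F_1>0>F_2$. Hence the flow of $-H$ turns counterclockwise about $a$, with angular speed bounded away from zero. It satisfies

$$\tfrac{d}{dt}\tfrac12\|u\|^2=-\epsilon\rho\|u\|^2+u_1\max(\rho F_1-x_1,0).$$

Let $Q$ be the return map on the positive $u_1$-axis, and put $r_1=\sqrt{0.02}$. For $\epsilon=0$ the radius never decreases. It cannot stay equal to $r_1$ for a full turn, because $\rho F_1=2>x_1$ at the center of $D$. So $Q(r_1)>r_1$, and this persists for small $\epsilon>0$. For such $\epsilon$ the trajectory starting at radius $0.3$ misses $D$ during its first turn, so $Q(0.3)<0.3$.

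Since $Q$ is increasing, it maps $[r_1,0.3]$ into its interior. A short flow box about this segment satisfies the hypothesis of Lemma 4.1, so $-H$ has a trap in $O$. By Proposition 3.2, proximal sequences for the min map stay away from the solution, from an open set of starting points, for all sufficiently large parameters. By Theorem 6.1, every proximal sequence with bounded parameters for the normal map of the same problem converges to the solution.
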